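# The enlargement of the Douglas-Rachford operator. Sharp limits to its decomposition for affine variational inequalities.

Claude

*Autonomous unpublished manuscript*

**Abstract**

For two maximal monotone operators, we consider the question, raised by Burachik, Sagastizábal and Scheimberg, of describing the ε-enlargement of their Douglas-Rachford operator through the enlargements of the two operators. We study it, with unit stepsize, for affine variational inequalities in $\mathbb R^n$ whose matrix satisfies $\|(I-M)(I+M)^{-1}\|\le\rho<1$. When the projection is performed first, the natural decomposition holds after multiplying ε by a constant $\Gamma(\rho)$. We find the best constant in closed form for $\rho\le0.87$, and within 3% for larger $\rho$. We then prove that, for rational $\rho$ and polyhedral constraints, no polynomial-time procedure achieves a smaller factor unless P = NP. For convex sets given by projection and support oracles, a smaller factor requires exponentially many queries. In the opposite order the decomposition fails for every factor, and the corresponding threshold is exactly $1/(1-\rho^2)$. For linear complementarity problems, the decomposition is exact in the first order, while estimating the enlargement is NP-hard in the second.

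**Keywords.** maximal monotone operator, enlargement, Douglas-Rachford splitting, hybrid proximal methods, affine variational inequality, hardness of approximation.

**AMS Subject Classification:** 47H05, 90C25, 90C33, 68Q17

## 1 Introduction

Let $T_1$ and $T_2$ be maximal monotone operators on a Hilbert space $H$, and consider the inclusion

$$0\in T_1(x)+T_2(x). \tag{1}$$

Eckstein and Bertsekas [14] showed that the Douglas-Rachford method for (1), with unit stepsize and with $T_1$ resolved first, is the proximal point method for the maximal monotone operator $S$ defined by

$$w\in S(z)\iff z=x_2+y_1,\quad w=x_1-x_2=y_1+y_2\quad\text{for some } y_i\in T_i(x_i). \tag{2}$$

Hybrid proximal methods [21] relax an inclusion by means of the enlargement introduced in [11],

$$T^\varepsilon(x):=\{y:\langle y-y',x-x'\rangle\ge-\varepsilon\ \text{ whenever } y'\in T(x')\}. \tag{3}$$

For instance, the rule used in [12], written for $S$ at a current point $z^0$, accepts a pair $(z,w)$ with tolerance $\sigma$ if, for some $\varepsilon\ge0$,

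$$w\in S^\varepsilon(z),\qquad \|w+z-z^0\|^2+2\varepsilon\le\sigma^2\big(\|w\|^2+\|z-z^0\|^2\big). \tag{4}$$

A splitting method has to check this inclusion by working with $T_1$ and $T_2$ separately. The natural way is to enlarge both operators in (2). Accordingly, we write $w\in D^\varepsilon(z)$ when

$$z=x_2+y_1,\quad w=x_1-x_2=y_1+y_2\quad\text{for some } y_i\in T_i^{\varepsilon_i}(x_i),\quad \varepsilon_1+\varepsilon_2\le\varepsilon. \tag{5}$$

If $T_2$ is the normal cone to a closed subspace, then $S$ is Spingarn's partial inverse of $T_1$. In this case, Lemma 3.1 of Burachik, Sagastizábal and Scheimberg [12] says that $S^\varepsilon=D^\varepsilon$, and their inexact splitting method rests on this identity. In [12, §5.3] they point to the lack of such a relation for general $T_1,T_2$ as the obstacle to hybrid Rachford methods.

Relative-error Douglas-Rachford methods have since been developed in [15, 1, 23, 3]. Such methods need only sufficient conditions for accepting a step, such as the inclusion $D^\varepsilon\subset S^\varepsilon$, used in [1] with $\varepsilon_2=0$. Our concern is the converse. How much of $S^\varepsilon$ does (5) miss, and can any other tractable description do better?

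We study these questions on the example with which [12] ends, the affine variational inequality

$$0\in Mx+q+N_C(x), \tag{6}$$

where $C\subset\mathbb R^n$ is nonempty, closed and convex, and $M$ is positive semidefinite, not necessarily symmetric. Unless otherwise stated, we assume that

$$W:=(I-M)(I+M)^{-1}\quad\text{satisfies}\quad\|W\|\le\rho,\qquad 0<\rho<1. \tag{7}$$

There are two orders: *projection first* ($T_1=N_C$) and *affine first* ($T_2=N_C$).

Let $\Gamma(\rho)$ be the least constant such that $S^\varepsilon\subset D^{\Gamma(\rho)\varepsilon}$ for all $\varepsilon\ge0$ and all problems (6)–(7), in every dimension, with the projection first. Let $\rho_0\approx0.871$ be the positive root of $\rho^2+\rho\coth\rho=2$. We prove that

$$\Gamma(\rho)=\frac2\rho\operatorname{artanh}\frac{\rho}{2-\rho^2}\qquad\text{for }\rho\le\rho_0. \tag{8}$$

This range covers symmetric matrices with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$ for $\kappa\le200$. For larger $\rho$ we determine $\Gamma(\rho)$ within 3%. It grows like $1/(1-\rho)$.

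Our main result is that $\Gamma(\rho)$ limits every efficient procedure, whether or not it uses (5). Let $\varepsilon_S(z,w)$ be the least $\varepsilon$ with $w\in S^\varepsilon(z)$. A procedure *estimates the enlargement within a factor $\gamma$* if it returns a number in $[\varepsilon_S,\gamma\varepsilon_S]$. For rational $\rho$ and rational data we obtain the following worst-case factors. The last column assumes P ≠ NP, and $c>0$ is an absolute constant.

| $C$ | order | factor lost by (5) | best polynomial-time factor |
|---|---|---|---|
| polyhedron | projection first | $\Gamma(\rho)$ | $\Gamma(\rho)$ |
| polyhedron | affine first | $\infty$ | $1/(1-\rho^2)$ |
| $\mathbb R^n_+$ | projection first | $1$ | $1$ |
| $\mathbb R^n_+$ | affine first | $\infty$ | between $1+c\rho^2/(1-\rho^2)$ and $1/(1-\rho^2)$ |

The plan is the following. Section 2 expresses $S^\varepsilon$ and $D^\varepsilon$ through reflected resolvents and treats general operators. In Section 3 we compute $\Gamma(\rho)$. Section 4 turns any instance on which (5) loses a factor into a family on which every efficient procedure loses that factor. Section 5 deals with the test (4) and with complementarity problems, and closes with a comparison with related work.

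## 2 The Douglas-Rachford operator and its enlargement

By Minty's theorem, $T\mapsto R_T:=2(I+T)^{-1}-I$ is a bijection between maximal monotone operators and nonexpansive maps on $H$. Moreover, $y\in T(x)$ if and only if $x-y=R_T(x+y)$. For a map $R$, put

$$E_R(p,r):=\sup_u\big\{\|r-R(u)\|^2-\|p-u\|^2\big\}.$$

The polarization identity turns (3) into

$$y\in T^\varepsilon(x)\iff E_{R_T}(x+y,x-y)\le4\varepsilon. \tag{9}$$

From now on we write $R_i:=R_{T_i}$, $p:=z+w$, $r:=z-w$, and

$$G:=E_{R_2R_1}(p,r),\qquad \widehat G:=\inf_v\big\{E_{R_1}(p,v)+E_{R_2}(v,r)\big\}. \tag{10}$$

The equations in (2) and (5) say that $x_1+y_1=p$, $x_2-y_2=r$, and $x_1-y_1=x_2+y_2=:v$. Hence $R_S=R_2R_1$ and $G=4\varepsilon_S(z,w)$. Likewise, $\widehat G/4$ is the infimum of those $\varepsilon$ for which $w\in D^\varepsilon(z)$.

**Proposition 2.1** *For maximal monotone $T_1,T_2$ and $\rho\in(0,1)$, the following statements hold.*

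*(i) $D^\varepsilon\subset S^\varepsilon$ for all $\varepsilon\ge0$.*

*(ii) If $R_2R_1$ is $\rho$-Lipschitz and $e:=\|r-R_2R_1(p)\|$, then*

$$e^2\le G\le\frac{e^2}{1-\rho^2}, \tag{11}$$

*and the supremum defining $G$ can be restricted to $\|u-p\|\le e/(1-\rho)$.*

*(iii) If $R_2$ is $\rho$-Lipschitz, then $S^\varepsilon\subset D^{\varepsilon/(1-\rho^2)}$. This factor is best possible, already for $H=\mathbb R^2$.*

**Proof.** For (i), add and subtract $\|v-R_1(u)\|^2$ in the expression defining $G$.

For (ii), the choice $u=p$ gives the lower bound, which is the error bound of [22]. At distance $t$ from $p$, the expression being maximized is at most $(e+\rho t)^2-t^2$. This quadratic has maximum $e^2/(1-\rho^2)$ and is nonpositive for $t\ge e/(1-\rho)$.

For (iii), take $v=R_1(p)$. Then $E_{R_1}(p,v)=0$, and the same computation gives $E_{R_2}(v,r)\le e^2/(1-\rho^2)\le G/(1-\rho^2)$.

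To see that the factor is sharp, let $0<\alpha<1$ and

$$R_1(u)=\big(\alpha|u_2|,\sqrt{1-\alpha^2}\,u_2\big),\qquad R_2=\rho I,\qquad p=0,\qquad r=(-1,0).$$

Then $G=1+\alpha^2\rho^2/(1-\rho^2)$. Taking $u=(0,\pm t)$ with $t\to\infty$ shows that $E_{R_1}(0,v)<\infty$ only if $v_1\ge0$. For such $v$,

$$E_{R_2}(v,r)=\frac{\|r-\rho v\|^2}{1-\rho^2}\ge\frac1{1-\rho^2}.$$

It remains to let $\alpha\to0$. □

**Remark 2.2** In (iii), the contraction must come second. On $\mathbb R$, take $T_1=I$ and $T_2=N_{\mathbb R_+}$, so that $R_1=0$, and let $p=0$, $r=-1$. Then $G=1$. But $y_2\in T_2^{\varepsilon_2}(x_2)$ forces $x_2\ge0\ge y_2$, which contradicts $x_2-y_2=-1$. Thus $\widehat G=\infty$. With the affine operator first, (5) therefore fails for every factor, even when $W=0$.

For problem (6), the two reflected resolvents are $2P_C-I$ and $u\mapsto Wu+b$, where $b=-2(I+M)^{-1}q$. Every pair $(W,b)$ with $\|W\|<1$ arises from a pair $(M,q)$, so we use $W,b,p,r,C$ as data. We shall need a continuity property that does not depend on the dimension.

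**Lemma 2.3** *Consider problems (6)–(7), in either order, with $\|b\|,\|p\|,\|r\|$ and $\operatorname{dist}(0,C)$ bounded by a given number. Then $G$ is a uniformly continuous function of $(W,b,p,r,C)$, with the Hausdorff distance on sets. The modulus of continuity is independent of $n$.*

**Proof.** By Proposition 2.1(ii), all the suprema can be taken over a ball of fixed radius. Suppose $C$ and $C'$ are at Hausdorff distance at most $\delta$, and let $x=P_Cu$, $x'=P_{C'}u$. Then $\langle u-x,x'-x\rangle\le\delta\|u-x\|$. Adding the symmetric inequality gives

$$\|x-x'\|^2\le\delta\big(\|u-x\|+\|u-x'\|\big).$$

Hence $R_2R_1$ is uniformly bounded on that ball and depends uniformly continuously on the data, with constants free of $n$. □

## 3 The cost of decomposition

In this section the projection comes first, so $R_2(s)=Ws+b$. It is convenient to allow $T_1=\partial f$ for any closed proper convex $f$ on $\mathbb R^n$. Define

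$$\begin{aligned}
\Delta(x,y)&:=f(x)+f^*(y)-\langle x,y\rangle,\\
Q(x,y)&:=\|p-x-y\|^2+4\Delta(x,y),\\
\Phi(x,y)&:=\|R_2(x-y)-r\|^2-Q(x,y).
\end{aligned} \tag{12}$$

Expanding the square gives

$$Q(x,y)=\|x-y\|^2+4f(x)+4f^*(y)-2\langle p,x+y\rangle+\|p\|^2. \tag{13}$$

Note that $G$ is the supremum of $\Phi$ over the graph of $\partial f$, where $\Delta=0$.

### 3.1 A dual formula

When $f$ is the indicator function of $C$, the enlargement of $N_C$ is the ε-normal set [12, §5.3]. That is, $y\in N_C^\varepsilon(x)$ if and only if $\Delta(x,y)\le\varepsilon$. The decomposition then amounts to dropping the constraint $y\in N_C(x)$ from the supremum.

**Lemma 3.1** *Let $f$ be the indicator function of $C$, and let $M$ be any positive semidefinite matrix. Then $\widehat G=\sup_{x,y}\Phi(x,y)$, and the infimum in (10) is attained when finite.*

**Proof.** Put

$$\chi(s):=\|s\|^2-\|R_2(s)-r\|^2,\qquad \psi(s):=\inf_{x-y=s}\big\{4f(x)+4f^*(y)-2\langle p,x+y\rangle\big\}.$$

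The function $\chi$ is finite, and it is convex because $\|W\|\le1$. The function $\psi$ is convex, with

$$\psi^*(-2v)=4f\Big(\frac{p+v}2\Big)+4f^*\Big(\frac{p-v}2\Big).$$

This is finite at $v=R_1(p)$, so $\psi$ is proper. By (9), $E_{R_1}(p,v)=\psi^*(-2v)-\|p\|^2+\|v\|^2$. By definition, $E_{R_2}(v,r)=\chi^*(2v)-\|v\|^2$. Therefore

$$\widehat G=\inf_v\big\{\psi^*(-2v)+\chi^*(2v)\big\}-\|p\|^2. \tag{14}$$

Fenchel's duality theorem gives attainment and the value $-\inf(\psi+\chi)-\|p\|^2$. By (13), this value is $\sup\Phi$. □

In particular, $\Gamma(\rho)$ is the least constant such that $\widehat G\le\Gamma(\rho)G$ always holds.

### 3.2 Upper bounds

To improve on Proposition 2.1(iii), we use the fact that $R_1$ is a gradient. This yields a Fenchel-Young inequality with a remainder. It is in the spirit of Carlier's inequality [13], but uses the resolvent along a whole segment.

**Lemma 3.2** *For all $x,y,m,a\in\mathbb R^n$,*

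$$2\Delta(x,y)\ge\int_{-1}^1\big\langle a,\,x-y-R_1(m+ta)\big\rangle\,dt-\|a\|^2-\|m-x-y\|^2. \tag{15}$$

*Equality holds if $x=\operatorname{prox}_f(m+a)$ and $y=\operatorname{prox}_{f^*}(m-a)$.*

**Proof.** Let $e_f(u):=\min_x\{f(x)+\frac12\|u-x\|^2\}$. By Moreau's identities [18], the function

$$\Theta:=\tfrac12\|\cdot\|^2-2e_f=2e_{f^*}-\tfrac12\|\cdot\|^2$$

has gradient $R_1$. Its two expressions give

$$\begin{aligned}
\Theta(m+a)&\ge\tfrac12\|m+a\|^2-2f(x)-\|m+a-x\|^2,\\
\Theta(m-a)&\le2f^*(y)+\|m-a-y\|^2-\tfrac12\|m-a\|^2,
\end{aligned}$$

with equality at the stated proximal points. Subtracting,

$$\int_{-1}^1\langle a,R_1(m+ta)\rangle\,dt\ge2\langle a,x-y\rangle-\|a\|^2-\|m-x-y\|^2-2\Delta(x,y).\qquad\square$$

**Lemma 3.3** *Let $0<\theta\le\rho$ and $K_\theta:=\rho^2+\rho\coth\theta$. For all $x,y$,*

$$\frac2{K_\theta}\|R_2(x-y)-r\|^2\le\frac{2\theta}\rho\,G+Q(x,y). \tag{16}$$

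**Proof.** Write $R_2(x-y)-r=\ell\nu$, with $\ell\ge0$ and $\|\nu\|=1$. Set

$$d:=\|p-x-y\|,\qquad m:=\frac{p+x+y}2,\qquad \lambda:=\frac{\ell}{K_\theta},\qquad a:=\lambda W^{\mathsf T}\nu.$$

Then $\|a\|\le\tau:=\lambda\rho$. For every $u$, the definition of $G$ gives

$$\langle a,x-y-R_1(u)\rangle=\lambda\big(\ell-\langle\nu,R_2R_1(u)-r\rangle\big)\ge\lambda\Big(\ell-\sqrt{G+\|u-p\|^2}\Big).$$

Insert this in (15), pair $t$ with $-t$, and use the concavity of the square root. With $L^2:=G+d^2/4$, we obtain

$$2\Delta(x,y)\ge2\lambda\ell-\frac2\rho\int_0^\tau\sqrt{L^2+t^2}\,dt-\tau^2-\frac{d^2}4.$$

Next,

$$2\int_0^\tau\sqrt{L^2+t^2}\,dt\le\theta L^2+\tau^2\coth\theta.$$

Indeed, for $L,\tau>0$ the right side is least when $\sinh\theta=\tau/L$, and then the two sides agree. The other cases follow by continuity. Consequently,

$$2\Delta(x,y)\ge2\lambda\ell-\lambda^2K_\theta-\frac\theta\rho G-\Big(1+\frac\theta\rho\Big)\frac{d^2}4\ge\frac{\ell^2}{K_\theta}-\frac\theta\rho G-\frac{d^2}2,$$

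which is (16). □

### 3.3 The value of the constant

Our examples are easier to describe for functions than for sets. Passing to an epigraph transfers them to (6).

**Lemma 3.4** *Suppose that $f\ge f(0)=0$, $p=0$ and (7) holds. Then $\Phi(x,y)\le\Gamma(\rho)G$ for all $x,y$.*

**Proof.** We may assume that $\Delta(x,y)<\infty$. For $N>0$, consider (6) in $\mathbb R^{n+1}$ with

$$C_N:=\{(x,t):f(x)\le Nt\},$$

and with $W\oplus0$, $(b,0)$, $(0,-N)$, $(r,0)$ in place of $W,b,p,r$. Denote its quantities (10) by $G_N$ and $\widehat G_N$. The support function of $C_N$ at $(y,-N)$ is $f^*(y)$. Applying Lemma 3.1 to the pair $(x,f(x)/N)$, $(y,-N)$ gives

$$\Phi(x,y)-f(x)^2/N^2\le\widehat G_N\le\Gamma(\rho)G_N.$$

It suffices to show that $G_N\to G$. Let $(x_N,t_N)$ be the projection of $(u,s-N)$ onto $C_N$. Since $(0,-N)$ projects to the origin, $0\le t_N\le\|(u,s)\|$. For $N>|s|$, the optimality condition reads

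$$u-x_N\in\big(1+(t_N-s)/N\big)\,\partial f(x_N).$$

Thus $x_N\to\operatorname{prox}_f(u)$. The maps $(u,s)\mapsto x_N$ are nonexpansive, so the convergence is uniform on bounded sets. Proposition 2.1(ii) now gives $G_N\to G$. □

Let $\theta_*\approx1.1997$ be the positive root of $\theta\tanh\theta=1$, and put $\beta:=\tanh\theta_*=1/\theta_*$. Then $\beta^2\approx0.6948$.

**Theorem 3.5** *For $0<\rho\le\rho_0$, the constant $\Gamma(\rho)$ is given by (8). For $\rho_0<\rho<1$,*

$$\frac{1-\beta^2\rho^2}{1-\rho^2}\le\Gamma(\rho)\le\frac{\rho\coth\rho-\rho^2}{1-\rho^2}, \tag{17}$$

*and the ratio of these two bounds is at most $1.03$.*

**Proof.** Let $\theta_0:=\operatorname{artanh}(\rho/(2-\rho^2))$, so that $K_{\theta_0}=2$. Since $K_\theta$ decreases in $\theta$ and $\rho^2+\rho\coth\rho$ increases in $\rho$, we have $\theta_0\le\rho$ exactly when $\rho\le\rho_0$.

*Upper bound for $\rho\le\rho_0$.* Taking $\theta=\theta_0$ in (16) gives $\Phi\le(2\theta_0/\rho)G$, and Lemma 3.1 applies.

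*Upper bound for $\rho>\rho_0$.* Now $K:=K_\rho>2$. Define $t\in(0,1)$ by $tK/2+(1-t)\rho^2=1$.

Let $(x_0,y_0)$ be the point of the graph of $\partial f$ with $x_0+y_0=p$. Given any pair $(x_1,y_1)$, put $(x_t,y_t):=(1-t)(x_0,y_0)+t(x_1,y_1)$. Write $c_j:=R_2(x_j-y_j)-r$ for $j=0,t,1$.

By (13), $Q(x,y)-\|x-y\|^2$ is convex. Together with $Q(x_0,y_0)=0$ and (7), this gives

$$Q(x_t,y_t)\le tQ(x_1,y_1)-\frac{t(1-t)}{\rho^2}\|c_1-c_0\|^2.$$

Since $c_1=c_t+(1-t)(c_1-c_0)$, the Cauchy-Schwarz inequality and the choice of $t$ yield

$$t\|c_1\|^2\le\frac2K\|c_t\|^2+\frac{t(1-t)}{\rho^2}\|c_1-c_0\|^2.$$

Combine these two inequalities with (16), written at $(x_t,y_t)$ with $\theta=\rho$. The result is $t\,\Phi(x_1,y_1)\le2G$, and $2/t$ is the upper bound in (17).

For the lower bounds we use Moreau's characterization of proximal maps [18]: every nonexpansive gradient map $R_1$ equals $2\operatorname{prox}_f-I$ for some closed proper convex $f$. If $R_1(0)=0$, we can normalize $f\ge f(0)=0$, and Lemma 3.4 applies.

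*Lower bound in (8).* On $\mathbb R$, let $\tau:=\sinh\theta_0$ and

$$R_1(u):=\frac{\sqrt{1+\min(u^2,\tau^2)}-1}{\rho},\qquad R_2(s):=\rho s,\qquad p=0,\quad r=-1.$$

The Lipschitz constant of $R_1$ is $(\tanh\theta_0)/\rho=1/(2-\rho^2)<1$, and $G=1$. Put $s:=\tau+R_1(\tau)$. Then

$$x:=\operatorname{prox}_f(\tau)=s/2,\qquad y:=\operatorname{prox}_{f^*}(-\tau)=-s/2,$$

and $\ell:=1+\rho s=\rho\tau+\cosh\theta_0=2\tau/\rho$. The equality case of (15), with $m=0$ and $a=\tau$, gives

$$4\Delta(x,y)=4\tau s-2\tau^2-\frac2\rho\big(\theta_0+\tau\cosh\theta_0-2\tau\big)=\ell^2-\frac{2\theta_0}\rho.$$

Hence $\Phi(x,y)=2\theta_0/\rho$, as required.

*Lower bound in (17).* In $\mathbb R^2$, let $\nu_\pm:=(\operatorname{sech}\theta_*,\pm\beta)$. These unit vectors span the sector of points $u=(u_1,u_1\sinh\theta)$ with $u_1\ge0$ and $|\theta|\le\theta_*$. Define

$$\Theta(u):=\begin{cases}
\beta\int_0^{u_2}\sqrt{u_1^2+t^2}\,dt&\text{in the sector},\\[2pt]
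\frac12\max(\langle\nu_+,u\rangle,0)^2&\text{outside it, if }u_2\ge0,\\[2pt]
-\frac12\max(\langle\nu_-,u\rangle,0)^2&\text{outside it, if }u_2<0.
\end{cases}$$

In the sector, $\nabla\Theta(u)=\beta(\theta u_1,\|u\|)$, which equals $\pm u$ on the ray through $\nu_\pm$. The pieces are homogeneous of degree two, so their values also match there. Both outer pieces vanish near the negative $u_1$-axis. Thus $\Theta$ is $C^1$.

We claim that $R_1:=\nabla\Theta$ is nonexpansive. Outside the sector, the Hessian has norm at most one wherever it exists. Inside, it is $\beta$ times

$$\begin{pmatrix}\theta-\tanh\theta&\operatorname{sech}\theta\\ \operatorname{sech}\theta&\tanh\theta\end{pmatrix}.$$

By symmetry, suppose $0\le\theta\le\theta_*$. This matrix has trace $\theta\ge0$ and determinant $\theta\tanh\theta-1\le0$. Its norm is therefore at most $\theta_*=1/\beta$ provided that

$$\theta_*^2-\theta\theta_*+\theta\tanh\theta-1\ge0.$$

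The left side and its derivative vanish at $\theta=\theta_*$. Its second derivative is $2\operatorname{sech}^2\theta\,(1-\theta\tanh\theta)\ge0$. This proves the claim.

Take $R_2(s)=(0,\rho s_2)$, $p=0$ and $r=(0,-1)$. Since $0\le\partial_2\Theta(u)\le\beta\|u\|$ everywhere, $G\le1/(1-\beta^2\rho^2)$.

For $t\ge0$, the pairs $(t\nu_+,0)$ and $(0,t\nu_-)$ lie in the graph of $\partial f$, so $f(t\nu_+)=f^*(t\nu_-)=0$. By (13),

$$\Phi(t\nu_+,t\nu_-)=(1+2\rho\beta t)^2-(2\beta t)^2.$$

The maximum over $t$ is $1/(1-\rho^2)$, which proves the lower bound.

*The ratio.* With $y=\rho^2$, the alternating series for $\rho\coth\rho$ is at most $1+y/3-y^2/45+2y^3/945$. Since $\beta^2<0.695$,

$$\rho\coth\rho-\rho^2-1.03(1-\beta^2\rho^2)\le-0.03+0.0492\,y-\frac{y^2}{45}+\frac{2y^3}{945}.$$

The right side increases on $[0,1]$ and is negative at $y=1$. □

## 4 Lower bounds for arbitrary procedures

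Fix a rational $\rho\in(0,1)$. To treat both orders together, put

$$\Lambda:=\Gamma(\rho)\ \text{ (projection first)},\qquad \Lambda:=\frac1{1-\rho^2}\ \text{ (affine first)}.$$

### 4.1 Adding hidden variables

By Lemma 3.1, the decomposition loses because it takes into account pairs $(\bar x,\bar y)$ outside the graph of $N_C$. We show that additional variables can turn any such pair into a true graph point, in a way that is hard to detect.

Let $C\subset\mathbb R^d$ be a polytope and let $\Delta$ be associated with its indicator function. Take $\bar x\in C$, $\bar y\in\mathbb R^d$ and $\xi>0$ with $\xi^2\ge\Delta(\bar x,\bar y)$. For a nonempty compact convex subset $P$ of the unit ball $\mathbb B\subset\mathbb R^k$, define

$$C_P:=\operatorname{conv}\big((C\times\{0\})\cup(\{\bar x\}\times\xi P)\big). \tag{18}$$

**Lemma 4.1** *(i) If $P\subset\delta\mathbb B$, the Hausdorff distance between $C_P$ and $C\times\{0\}$ is at most $\xi\delta$.*

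*(ii) If $P$ contains a unit vector $v$, then $(2P_{C_P}-I)(\bar x+\bar y,\,2\xi v)=(\bar x-\bar y,\,0)$.*

**Proof.** Item (i) follows from $C\times\{0\}\subset C_P\subset C\times\xi\delta\mathbb B$.

For (ii), consider the linear functional given by $(\bar y,\xi v)$. Its maximum on $C\times\{0\}$ is $\langle\bar y,\bar x\rangle+\Delta(\bar x,\bar y)$. Its maximum on $\{\bar x\}\times\xi P$ is $\langle\bar y,\bar x\rangle+\xi^2$, attained at $(\bar x,\xi v)$. Thus $(\bar y,\xi v)\in N_{C_P}(\bar x,\xi v)$. □

**Proposition 4.2** *Fix an order and $1\le\gamma<\Lambda$. There are rational $C,\bar x,\bar y,\xi$, rational numbers $a,\delta\in(0,\infty)$, and for every $k$ rational data $W,b,p,r$ in dimension $d+k$, with the following properties. The matrix $W$ is diagonal and satisfies (7). The data can be written in time polynomial in $k$. For the feasible set $C_P$:*

*(i) if $P\subset\delta\mathbb B$, then $\varepsilon_S\le a^2$;*

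*(ii) if $P$ contains a unit vector, then $\varepsilon_S>\gamma a^2$.*

**Proof.** *Projection first.* By Lemma 3.1 and the definition of $\Gamma$, some instance in some $\mathbb R^d$ has a pair with $\Phi(\bar x,\bar y)>\gamma G$. We simplify this instance in three steps.

First, choose a unit vector $\nu$ in the direction of $R_2(\bar x-\bar y)-r$, and a unit vector $e$ with $W^{\mathsf T}\nu=\|W^{\mathsf T}\nu\|e$. Replace the affine map $s\mapsto R_2(s)-r$ by $s\mapsto\langle\nu,R_2(s)-r\rangle e$. This preserves (7) and $\Phi(\bar x,\bar y)$, and does not increase $G$. In an orthonormal basis containing $e$, the new $W$ is diagonal.

Second, intersect $C$ with a large ball containing $\bar x$ and the projections of all points of the ball in Proposition 2.1(ii). This leaves $G$ unchanged and does not increase $\Delta(\bar x,\bar y)$.

Third, approximate the data and the pair by rational ones, keeping $W$ diagonal with $\|W\|\le\rho$. Approximate the compact set $C$ by a rational polytope containing $\bar x$. By Lemma 2.3 and the continuity of support functions, the strict inequality survives. Hence there is a rational $\xi>0$ with $\xi^2\ge\Delta(\bar x,\bar y)$ and

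$$G_1:=\|R_2(\bar x-\bar y)-r\|^2-\|p-\bar x-\bar y\|^2-4\xi^2>\gamma G_0,$$

where $G_0$ is the value of $G$ for the simplified instance.

In dimension $d+k$, use $W\oplus0$, $(b,0)$, $(p,0)$ and $(r,0)$. For the set $C\times\{0\}$ we have $G=G_0$. If $P$ contains a unit vector $v$, then Lemma 4.1(ii) and the test point $(\bar x+\bar y,2\xi v)$ give $G\ge G_1$ for $C_P$.

*Affine first.* Take $d=1$, $2\xi=\rho^2/(1-\rho^2)$, $C=[0,\xi]$, $\bar x=\xi$ and $\bar y=-\xi$. Then $\Delta(\bar x,\bar y)=\xi^2$. In dimension $1+k$, use

$$W=0\oplus\rho I,\qquad b=p=0,\qquad r=(-1,0).$$

For $C\times\{0\}$ we have $R_2R_1(u,u')=(0,-\rho u')$, so $G=G_0:=1$. If $P$ contains a unit vector $v$, the test point $(0,2\xi v/\rho)$ gives, for $C_P$,

$$G\ge G_1:=(1+2\xi)^2-\frac{4\xi^2}{\rho^2}=\frac1{1-\rho^2}>\gamma G_0.$$

In both orders, choose a rational $a>0$ with $G_0<4a^2<G_1/\gamma$. Then (ii) holds. By Lemmas 4.1(i) and 2.3, (i) holds for some $\delta\in(0,1)$ independent of $k$. □

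### 4.2 The threshold

We use the following consequence of the PCP theorem [4] and the parallel repetition theorem [20].

**Label Cover.** *For every $\eta>0$ there is a finite set $\Sigma$ for which the following task is NP-hard. Given a bipartite multigraph with a set $\Pi_e\subset\Sigma^2$ of allowed label pairs on each edge $e$, distinguish instances where some labelling of the vertices satisfies every edge from instances where none satisfies more than a fraction $\eta$ of the edges.*

**Theorem 4.3** *Fix a rational $\rho\in(0,1)$ and an order, and consider problems (6)–(7).*

*(i) For rational data and polyhedra given by linear inequalities, the enlargement can be estimated within the factor $\Lambda$ in polynomial time.*

*(ii) On the same class, estimating it within any fixed factor $1\le\gamma<\Lambda$ is NP-hard, even for diagonal $M$.*

*(iii) Suppose instead that a compact convex $C\subset\mathbb R^n$ is accessed only through its projection and its support function, which together determine $N_C^\varepsilon$. For each $1\le\gamma<\Lambda$ there is $c'>0$ such that, for all large $n$, any randomized procedure that achieves the factor $\gamma$ with probability at least $2/3$ on each instance needs at least $e^{c'n}$ queries in the worst case.*

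**Proof.** (i) Rational convex quadratic programs can be solved exactly in polynomial time [17]. With the affine operator first, compute one projection and use (11).

With the projection first, return $\widehat G/4$. If $C=\{x:Bx\le h\}$, then

$$f^*(y)=\min\{\langle h,\mu\rangle:\mu\ge0,\ B^{\mathsf T}\mu=y\}.$$

Also, $\chi^*$ is a rational convex quadratic by (7). So (14) is a convex quadratic program of polynomial size.

(ii) Take the objects of Proposition 4.2 and a Label Cover instance with $\eta=\delta^2$. If it has $m$ edges, repeat each one $m$ times, so that there are $m^2$. We use the standard relaxation by local distributions; compare [8, 9].

Consider families $(\mu_e)$ of probability distributions on the sets $\Pi_e$ such that all edges meeting at a vertex $i$ induce the same marginal $\mu_i$. Let $P$ be the polytope of the vectors $v=(\mu_e)_e/m$. If $P$ is empty, linear programming detects this and the instance is unsatisfiable. So assume $P\ne\emptyset$.

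Since $\|v\|^2$ is the average of $\|\mu_e\|^2$ over the edges, $P\subset\mathbb B$. A labelling that satisfies every edge gives a unit vector in $P$.

Conversely, given $v\in P$, label the vertices independently according to their marginals. The edge $e=ij$ is satisfied with probability

$$\sum_{(s,t)\in\Pi_e}\mu_i(s)\mu_j(t)\ge\sum_{(s,t)\in\Pi_e}\mu_e(s,t)^2.$$

Some labelling therefore satisfies a fraction at least $\|v\|^2$ of the edges. In the second case of Label Cover, it follows that $P\subset\delta\mathbb B$.

It remains to describe $C_P$ by few inequalities. We can write

$$P=\{v\ge0:Fv=0,\ \langle\mathbf 1,v\rangle=m\},$$

where $Fv=0$ expresses the equality of the marginals and of the total masses of the edges. Let $C=\{x:Bx\le h\}$ and $\lambda(v):=\langle\mathbf 1,v\rangle/(m\xi)$. Since $C$ is bounded,

$$C_P=\big\{(x,v):v\ge0,\ Fv=0,\ \lambda(v)\le1,\ B(x-\lambda(v)\bar x)\le(1-\lambda(v))h\big\}.$$

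This description has polynomial size. By Proposition 4.2, an estimate within the factor $\gamma$ exceeds $\gamma a^2$ in the first case of Label Cover and does not in the second.

(iii) Let $P_0:=\delta\mathbb B$ and $P_v:=\operatorname{conv}(P_0\cup\{v\})$, with $v$ uniformly distributed on the unit sphere of $\mathbb R^k$, where $k=n-d$. Fix the random choices of the procedure and run it on $C_{P_0}$.

Associate a vector $(y,y')\in\mathbb R^d\times\mathbb R^k$ with each query. For a support query it is the argument, and for a projection query at $u$ it is $u-P_{C_{P_0}}u$. If $\langle v,y'\rangle\le\delta\|y'\|$, the support functions of the nested sets $C_{P_0}\subset C_{P_v}$ agree at $(y,y')$. The query then has the same answer for both sets.

The opposite inequality has probability at most $e^{-k\delta^2/2}$, by the spherical cap estimate [5, Lemma 2.2]. With at most $N$ queries, the two outputs thus differ with probability at most $Ne^{-k\delta^2/2}$.

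By Proposition 4.2, no output is correct for both sets. Both runs are correct with probability at least $1/3$, so $N\ge\frac13e^{k\delta^2/2}$. □

**Remark 4.4** In the reduction, small values of $\varepsilon_S$ correspond to unsatisfiable instances. So the obstruction also applies to checking a proposed decomposition. Suppose that every inclusion $w\in S^\varepsilon(z)$ in the class of (ii) had a certificate of polynomial size, checkable in polynomial time, guaranteeing $w\in S^{\gamma\varepsilon}(z)$ for a fixed $\gamma<\Lambda$. Then NP = coNP.

## 5 Application to inexact Rachford methods

### 5.1 The acceptance test

For problems as in Theorem 4.3(i), every pair acceptable in (4) with tolerance $\sigma$ can be certified in polynomial time with tolerance $\sqrt\Lambda\,\sigma$. This loss does not disappear when the tolerance is small.

**Corollary 5.1** *In the setting of Theorem 4.3(ii), fix a rational $\sigma>0$ and $1\le\gamma<\Lambda$. It is NP-hard to distinguish pairs that are not acceptable in (4) with tolerance $\sqrt\gamma\,\sigma$ from pairs that are acceptable with tolerance $\sigma$.*

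**Proof.** With the projection first, $G$ is unchanged when the same vector is added to $b$ and $r$. With the affine operator first, it is unchanged when $(p,b)$ is replaced by $(p+\pi,b-W\pi)$.

In Proposition 4.2 we may therefore take $w=(p-r)/2$ to be $a/\sigma$ times a coordinate vector. Put $z^0=z+w$. Then (4) holds with tolerance $\sigma$ if and only if $\varepsilon_S\le a^2$. It holds with tolerance $\sqrt\gamma\,\sigma$ if and only if $\varepsilon_S\le\gamma a^2$. The reduction in Theorem 4.3(ii) finishes the proof. □

In particular, the corollary covers tolerances below $1/\sqrt5$, the range in which the extragradient iteration based on (4) is known to converge [2].

### 5.2 Linear complementarity problems

For $C=\mathbb R^n_+$, the difference between the two orders is more pronounced. We use the following form of the inapproximability of MAX-CUT [4, 16]. There is $\eta>0$ such that, given a multigraph with $m$ edges and a rational $\alpha\in[0,1]$, it is NP-hard to distinguish a maximum cut of at least $(\alpha+\eta)m$ edges from one of at most $\alpha m$ edges.

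**Theorem 5.2** *Let $C=\mathbb R^n_+$.*

*(i) With the projection first, $S^\varepsilon=D^\varepsilon$ for all $\varepsilon\ge0$ and every positive semidefinite $M$. Condition (7) is not needed.*

*(ii) There is an absolute constant $c>0$ such that, with the affine operator first and for every rational $\rho\in(0,1)$, estimating the enlargement within the factor $1+c\rho^2/(1-\rho^2)$ is NP-hard. This holds for symmetric $M$ satisfying (7) and $q=0$.*

**Proof.** (i) The value $\Phi(x,y)$ is finite exactly when $x\ge0\ge y$. Fix $s=x-y\ge0$. By (13), maximizing $\Phi$ amounts to maximizing $\langle p,x+y\rangle$.

In coordinate $j$, a maximizer is $(x_j,y_j)=(s_j,0)$ if $p_j\ge0$, and $(0,-s_j)$ otherwise. The resulting pair lies in the graph of $N_C$. Hence $\sup\Phi=G$, and Lemma 3.1 gives the claim.

(ii) Given a multigraph, introduce a real variable $x_i$ for each vertex and one further variable $t$. Let $U\subset\mathbb R^{6m}$ be the subspace of vectors $u$ whose block at the edge $ij$ is

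$$(x_i-x_j,\ t,\ x_i+t,\ x_i-t,\ x_j+t,\ x_j-t).$$

Let $g\in\mathbb R^{6m}$ have all its blocks equal to $(1,\,2-2\alpha,\,-\frac12,-\frac12,-\frac12,-\frac12)$. Take $W=\rho P_U$, $b=p=0$ and $r=-g$. These data, and $M$, are rational and computable in polynomial time.

Here $R_2$ is the componentwise absolute value, so

$$G=\|g\|^2+\sup_{u\in U}\big\{2\rho\langle g,|u|\rangle-(1-\rho^2)\|u\|^2\big\}.$$

Let $x_i'$ be the projection of $x_i$ onto $[-|t|,|t|]$. Since $\frac12(|x_i+t|+|x_i-t|)=|t|+|x_i-x_i'|$,

$$\begin{aligned}
\langle g,|u|\rangle&=\sum_{ij}\big(|x_i-x_j|-|x_i-x_i'|-|x_j-x_j'|\big)-2\alpha m|t|\\
&\le\sum_{ij}|x_i'-x_j'|-2\alpha m|t|.
\end{aligned}$$

The last sum is convex in $x'$, so its maximum on the cube is attained at a vertex and equals $2|t|$ times the maximum cut. If that cut has at most $\alpha m$ edges, then $G=\|g\|^2$.

If a cut has at least $(\alpha+\eta)m$ edges, take $t=1$ and let $x_i=\pm1$ describe it. Then $\langle g,|u|\rangle\ge2\eta m$ and $\|u\|^2\le13m$. Optimizing over positive multiples of $u$, and using $\|g\|^2\le6m$, we get

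$$G\ge\|g\|^2\Big(1+\frac{4\eta^2}{78}\cdot\frac{\rho^2}{1-\rho^2}\Big).$$

The assertion follows with $c=\eta^2/20$. □

Letting $\rho\to1$ shows that, with the affine operator first, no constant factor is achievable in polynomial time for all monotone linear complementarity problems, unless P = NP.

### 5.3 Comparison with related results

Up to a bilinear term, $\varepsilon_S$ is the Fitzpatrick function of $S$. The closest earlier results concern the Fitzpatrick function of a sum. It is bounded above by a partial infimal convolution, the inequality can be strict [6], and equality holds for linear relations under a closedness condition [7]. Proposition 2.1(i) is the counterpart of that inequality for $S$. We know of no earlier sharp reverse inclusion for $S^\varepsilon$, nor of a complexity lower bound for it.

The hardness of maximizing a quadratic function or a norm over a polytope goes back to [8, 9]. Hiding a distant point next to a small ball is a standard device in oracle lower bounds for radii; see [10]. The principle of converting the gap of a relaxation into a matching hardness result is familiar from [19], where it rests on the Unique Games Conjecture. Here the conversion is carried out by the construction (18) and needs only Label Cover.

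Two values remain undetermined. For $\rho>\rho_0$, Theorem 4.3 identifies the threshold with $\Gamma(\rho)$, but we have only the bounds (17) for this number. For complementarity problems with the affine operator first, we know the threshold only up to an absolute constant.

We end by returning to the comparison made in [12]. For the partial inverse, the enlargement decomposes without loss for every maximal monotone operator. For Douglas-Rachford splitting of (6) with the projection first, the same is true on the orthant. On general polyhedra under (7), that order loses the factor $\Gamma(\rho)$ in the worst case, and unless P = NP no polynomial-time test loses less than (5).

## References

[1] M. M. Alves and M. Geremia. Iteration complexity of an inexact Douglas-Rachford method and of a Douglas-Rachford-Tseng's F-B four-operator splitting method for solving monotone inclusions. *Numer. Algorithms*, 82, 2019.

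[2] M. M. Alves and S. C. Lima. An inexact Spingarn's partial inverse method with applications to operator splitting and composite optimization. arXiv:1610.09728.

[3] M. M. Alves, D. A. Lorenz, and E. Naldi. A general framework for inexact splitting algorithms with relative errors and applications to Chambolle-Pock and Davis-Yin methods. arXiv:2407.05893.

[4] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45, 1998.

[5] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*. Cambridge University Press, 1997.

[6] H. H. Bauschke, D. A. McLaren, and H. S. Sendov. Fitzpatrick functions: inequalities, examples, and remarks on a problem by S. Fitzpatrick. *J. Convex Anal.*, 13, 2006.

[7] H. H. Bauschke, X. Wang, and L. Yao. Monotone linear relations: maximality and Fitzpatrick functions. *J. Convex Anal.*, 16, 2009.

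[8] M. Bellare and P. Rogaway. The complexity of approximating a nonlinear program. *Math. Programming*, 69, 1995.

[9] A. Brieden. Geometric optimization problems likely not contained in APX. *Discrete Comput. Geom.*, 28, 2002.

[10] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48, 2001.

[11] R. S. Burachik, A. N. Iusem, and B. F. Svaiter. Enlargement of monotone operators with applications to variational inequalities. *Set-Valued Anal.*, 5, 1997.

[12] R. S. Burachik, C. Sagastizábal, and S. Scheimberg. An inexact method of partial inverses. Application to splitting methods. Preprint.

[13] G. Carlier. Fenchel-Young inequality with a remainder and applications to convex duality and optimal transport. *SIAM J. Optim.*, 33, 2023.

[14] J. Eckstein and D. P. Bertsekas. On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Programming*, 55, 1992.

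[15] J. Eckstein and W. Yao. Relative-error approximate versions of Douglas-Rachford splitting and special cases of the ADMM. *Math. Programming*, 170, 2018.

[16] J. Håstad. Some optimal inapproximability results. *J. ACM*, 48, 2001.

[17] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 20, 1980.

[18] J. J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93, 1965.

[19] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In *Proc. 40th ACM Symposium on Theory of Computing*, 2008.

[20] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27, 1998.

[21] M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*, 7, 1999.

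[22] M. V. Solodov and B. F. Svaiter. Error bounds for proximal point subproblems and associated inexact proximal point algorithms. *Math. Programming*, 88, 2000.

[23] B. F. Svaiter. A weakly convergent fully inexact Douglas-Rachford method with relative error tolerance. arXiv:1809.02312.
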